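\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A Sharp Threshold for Avoiding Saddle Points:\\ The Case of Vanishing Matrix Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomly initialized gradient descent is known to avoid strict saddle points when its step-size is a predetermined vanishing scalar of order $\Omega(1/k)$. We ask whether this remains true when the step-size is a predetermined symmetric matrix $P_k$, as in preconditioned and block coordinate methods.

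The answer is governed by a sharp threshold. Let $x^*$ be a nondegenerate saddle of a $C^4$ function with $L$-Lipschitz gradient, and let $\mu$ be the smallest \emph{positive} eigenvalue of its Hessian. Fix $c>0$ and $0\le\gamma<1$, and consider vanishing schedules with $\norm{P_k}<1/L$ and, for large $k$, $\frac ck I\preceq P_k\preceq k^{-\gamma}I$. If $4c\mu>3(1-\gamma)$, every such schedule avoids $x^*$ almost surely. If $4c\mu<3(1-\gamma)$, the Hessian has at least two positive eigenvalues and the third derivative is generic, then some such schedule converges to $x^*$ from an open set of initial points. At these saddles, for $c\mu<1/10$, a single schedule works for all $C^4$-nearby objectives, and i.i.d.\ centered gradient noise of finite variance does not remove the trap. In contrast, block coordinate descent avoids $x^*$ for every predetermined order and all predetermined step-sizes below $1/L$, provided the principal block submatrices of the Hessian are invertible.
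\end{abstract}

\section{Introduction}
There are two standard explanations of why first-order methods do not stop at saddle points. The first is noise: stochastic approximation with sufficiently rich noise does not converge to linearly unstable points \cite{Pem}. The second is random initialization: for a small constant step-size, the initial points that lead to a strict saddle form a set of measure zero \cite{LSJR,PP,LPP}.

Panageas, Piliouras and Wang \cite{PPW} extended the second explanation to time-dependent methods. They treated saddles with invertible Hessian and vanishing step-sizes of order $\Omega(1/k)$, and they left block coordinate descent open. Mu\c{s}at and Boumal \cite{MB} removed the invertibility and Lipschitz assumptions, and Qiu, Ma, Milzarek and Zhang \cite{QMMZ} obtained pathwise versions for stochastic methods. In these works the step-size is a scalar, so the linearized (mean) steps share one splitting into stable and unstable directions.

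This structure is lost as soon as different directions receive different step-sizes. The method then reads
\begin{equation}\label{eq:GD}
x_{k+1}=x_k-P_k\nabla f(x_k),
\end{equation}
with $P_k$ symmetric positive semidefinite. This form covers matrix-valued learning rates \cite{PZT}, mirror descent with a time-dependent quadratic regularizer, subspace descent and block coordinate descent. Avoidance is known in several special cases. These include cyclic coordinate descent with constant step-size \cite{LPP}, randomized coordinate descent \cite{CLLu,CLLi}, and AdaGrad, whose matrices converge to a positive definite limit \cite{AMPW}.

One would expect avoidance to hold in general. Products of unrelated unstable matrices can be stable \cite[Remark 2.7]{MB}, but the linearization of \eqref{eq:GD} at a saddle is never attracting, whatever the small matrices $P_k$ are (Section~\ref{sec:intuition}). We show that this expectation is false at generic saddles, and we locate the threshold at which it fails.

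\begin{theorem}[Informal]
Let $x^*$ be a nondegenerate saddle of a $C^4$ function with $L$-Lipschitz gradient, and let $\mu$ be the smallest positive eigenvalue of the Hessian. Consider predetermined vanishing schedules with $\norm{P_k}<1/L$ and, eventually, $\frac ckI\preceq P_k\preceq k^{-\gamma}I$.
\begin{enumerate}
\item If $c\mu>\frac34(1-\gamma)$, all of them avoid $x^*$ almost surely.
\item If $c\mu<\frac34(1-\gamma)$, the Hessian has at least two positive eigenvalues and the third derivative is generic, then one of them converges to $x^*$ from an open set.
\end{enumerate}
\end{theorem}

Thus the order $1/k$ in the hypothesis of \cite{PPW} is critical for matrices. The critical constant depends neither on the negative eigenvalues nor on the size of the nonlinearity. The trapping schedule depends on $f$, but it equals the ordinary step-size $c/k$ on a set of iterations of density one.

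We add two further results. For the saddles of part 2 and $c\mu<1/10$, there is a trap that survives both small perturbations of $f$ and i.i.d.\ gradient noise (Theorem~\ref{thm:robust}). Both explanations above then fail at once. On the other hand, traps do not occur when the eigenspaces of $P_k$ are fixed coordinate blocks and the principal block submatrices of the Hessian are invertible (Theorem~\ref{thm:bcd}). For such saddles this answers the question of \cite{PPW}, with no restriction on the order of the blocks or on the relative speeds of their step-sizes.

\paragraph*{Organization of the paper.}
Section 2 contains the definitions and Section 3 explains the mechanism. The threshold theorem is proved in Section 4. Section 5 treats stochastic gradients and block coordinate descent. Three lemmas are proved in the appendix.

\paragraph*{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{v}_P^2=v^TPv$, and $\preceq$ for the semidefinite order. The third derivative $D^3f(x)$ is viewed as a symmetric trilinear form. The constant $C$ may change from line to line.

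\section{Preliminaries}
Throughout, $f:\R^d\to\R$ is at least $C^2$ and $\norm{\nabla^2f}\le L$.

\begin{definition}[Schedule]
A \emph{schedule} is a sequence $(P_k)_{k\ge1}$ of symmetric positive semidefinite matrices with $\norm{P_k}<1/L$, fixed before the initial point is drawn. For $c>0$ and $0\le\gamma<1$, the class $\mathcal S(c,\gamma)$ consists of the schedules with $P_k\to0$ and
\[
\tfrac ck I\preceq P_k\preceq k^{-\gamma}I\qquad\text{for all large }k.
\]
\end{definition}

Each step of \eqref{eq:GD} is the identity minus a contraction, so it is a $C^1$ diffeomorphism of $\R^d$.

\begin{definition}[Stable set]
The \emph{stable set} of $x^*$ is the set of initial points $x_1$ for which $x_k\to x^*$. A schedule \emph{avoids} $x^*$ if this set has Lebesgue measure zero.
\end{definition}

\begin{definition}[Nondegenerate and generic saddles]
A critical point $x^*$ is a \emph{nondegenerate saddle} if $H=\nabla^2f(x^*)$ is invertible and indefinite. We write $q(z)=\frac12z^THz$, we let $s$ be the number of positive eigenvalues of $H$, and we let $\mu$ be the smallest of them. The saddle is \emph{generic} if moreover $f$ is $C^4$, $s\ge2$, and
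\[
D^3f(x^*)[v,v,v]\ne0\qquad\text{for some $v$ with }q(v)=0 .
\]
\end{definition}

For a given $H$, the last condition excludes only a proper linear subspace of third derivatives. Both of our avoidance results end with the following observation.

\begin{lemma}\label{lem:null}
Let $H$ be invertible and indefinite. If $A\subset\R^d$ satisfies $q(x-y)\ge0$ for all $x,y\in A$, then $A$ has measure zero.
\end{lemma}
\begin{proof}
Split $x=x^++x^-$ along the positive and negative eigenspaces of $H$. On $A$ we have $\norm{x^--y^-}\le C\norm{x^+-y^+}$. Hence $A$ is the graph of a Lipschitz function over a subset of a proper subspace.
\end{proof}

\section{Intuition and Overview}\label{sec:intuition}
Let $0\preceq P\preceq I/L$ and $\norm H\le L$. Expanding the square and using $PHP\preceq P$ gives, for all vectors $z$ and $e$,
\begin{equation}\label{eq:q}
q\bigl(z-P(Hz+e)\bigr)-q(z)\le-\tfrac12\norm{Hz}_P^2+\tfrac12\norm e_P^2 .
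\end{equation}
Suppose first that $f=q$. Taking $e=0$ shows that $q$ never increases, so no point with $q<0$ converges to the origin. The stable set is therefore a proper subspace, and \emph{every} schedule avoids the saddle.

For a general $f$, the difference of two trajectories obeys the same recursion with an error $e$ that is small relative to $Hz$. When $P$ is ill-conditioned, this does not make $\norm e_P$ small relative to $\norm{Hz}_P$, and the nonlinear terms can win. A disagreement of this kind between a time-dependent system and its linearization is called a Perron effect \cite{Per,LK}.

\subsection{Technical Overview}
Suppose that the large eigenvalues of $P_k$ belong to a subspace $V(t)$ which turns slowly and on which $H$ is positive definite. The iterate then keeps minimizing $f$ along $V(t)$, and it slides along a level set of $f$ at almost no cost. When $V(t)$ completes a loop, the iterate need not return to its starting point. This is a geometric phase, of the kind familiar in mechanics \cite{MMR}.

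For a quadratic, the return map is an isometry of the level set and cannot contract. We show that a generic cubic term makes it contract for a suitable loop. The loop is built from a hexagon of null segments. In suitable coordinates, this hexagon is the cycle on the edges of a cube in Powell's example for coordinate descent \cite{Pow}.

The exponent $3/4$ arises as follows. The lower bound $c/k$ brings $\sqrt{f-f(x^*)}$ down to about $r=k^{-c\mu}$, and the available condition number is about $\kappa=k^{1-\gamma}$. The level sets are close to hyperboloids, so we can first slide outwards to distance $\Lambda r$. There the relative strength of the cubic term is $\Lambda^3r$. Working at that distance uses a factor $\Lambda^4$ of the condition number. The best achievable strength is thus $\kappa^{3/4}r$, which tends to zero exactly when $4c\mu>3(1-\gamma)$. In that case we use $q$ as a Lyapunov function for differences of trajectories, a classical device in hyperbolic dynamics \cite{Lew}.

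\section{A Threshold Theorem for Matrix Step-sizes}

\begin{theorem}[Sharp threshold]\label{thm:main}
Let $x^*$ be a nondegenerate saddle of $f$, and let $c>0$ and $0\le\gamma<1$.
\begin{enumerate}
\item[(a)] If $4c\mu>3(1-\gamma)$ and $\nabla^2f$ is Lipschitz near $x^*$, then every schedule in $\mathcal S(c,\gamma)$ avoids $x^*$.
\item[(b)] If $4c\mu<3(1-\gamma)$ and $x^*$ is generic, then for some schedule in $\mathcal S(c,\gamma)$ the stable set of $x^*$ contains a nonempty open set. This schedule has $P_k=\frac ckI$ on a set of indices of density one.
\end{enumerate}
\end{theorem}

From now on $x^*=0$ and $f(0)=0$.

\subsection{Above the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\kappa_k=O(k^{1-\gamma})$ be the condition number of $P_k$, for large $k$. Consider a trajectory $x_k\to0$, and put $g_k=\nabla f(x_k)$ and $D_k=\norm{g_k}_{P_k}^2$. Since $P_k\to0$,
\[
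f(x_k)-f(x_{k+1})\ge(1-o(1))D_k,\qquad D_k\ge\tfrac ck\norm{g_k}^2 .
\]
In particular $f(x_k)\ge0$ for large $k$. For $0<\mu'<\mu$ the matrix $H^2-\mu'H$ is positive definite, so $\norm{\nabla f}^2\ge2\mu'f$ near $0$. It follows that $f(x_k)=O(k^{-2c\mu'})$ for every $\mu'<\mu$. Fix such a $\mu'$ with $4c\mu'>3(1-\gamma)$.

We next bound the distance to the saddle. Since $H$ is invertible, $\norm{x_k}+\norm{x_{k+1}}\le C\norm{g_k}$ for large $k$. Hence
\[
\bigl|\norm{x_{k+1}}^2-\norm{x_k}^2\bigr|\le C\norm{g_k}\,\norm{P_kg_k}\le C\sqrt{\kappa_k}\,D_k .
\]
Summing from $k$ to infinity over the ranges $[2^lk,2^{l+1}k)$ gives
\[
\norm{x_k}^2\le C\sum_{l\ge0}(2^lk)^{(1-\gamma)/2}f(x_{2^lk})=O\bigl(k^{(1-\gamma)/2-2c\mu'}\bigr).
\]
Therefore $\kappa_k\norm{x_k}^2\to0$.

Fix a small $\eps>0$. For large $K$, let $A_K$ be the set of values $x_K$ of the trajectories that converge to $0$ and satisfy $\kappa_k\norm{x_k}^2\le\eps^2$ for all $k\ge K$. Since the Hessian is Lipschitz near $0$, the difference $\Delta_k$ of two such trajectories satisfies
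\[
\Delta_{k+1}=\Delta_k-P_k(H\Delta_k+e_k),\qquad \norm{e_k}\le C\eps\kappa_k^{-1/2}\norm{\Delta_k},
\]
where $C$ depends only on $f$. For small $\eps$ this gives $\norm{e_k}_{P_k}\le\norm{H\Delta_k}_{P_k}$. By \eqref{eq:q}, $q(\Delta_k)$ is nonincreasing. It tends to $0$, so $q(\Delta_K)\ge0$, and $A_K$ is null by Lemma~\ref{lem:null}. The stable set is covered by preimages of the countably many sets $A_K$ under diffeomorphisms, so it is null.
\end{proof}

\subsection{Transport along loops}
We work in a basis $e_1,\dots,e_d$ in which the Hessian at the saddle is $J=\operatorname{diag}(I_s,-I_{d-s})$, and we call such a basis \emph{normal}. Norms and orthogonality refer to these coordinates. A change of variables $x=Sz$ replaces $P_k$ by $S^{-1}P_kS^{-T}$. In particular, $\frac ckI$ becomes $\frac ckM$ for a fixed positive definite matrix $M$.

A \emph{loop} is a smooth family $V(t)$, $t\in[0,1]$, of subspaces on which $J$ is positive definite, with $V(0)=V(1)=\spn(e_2,\dots,e_s)$. Let $\Pi(t)$ be the orthogonal projector onto $V(t)$, and put $\Pi^\perp=I-\Pi(0)$.

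A \emph{model} is a $C^4$ function $F$ on the closed unit ball with $F(0)=0$ and $\nabla F(0)=0$. Given a loop, we only consider models whose Hessian at $0$ is so close to $J$ that it is uniformly positive on the spaces $V(t)$. Constants and neighborhoods in this subsection are uniform over $C^4$-bounded families of such models.

Near $0$, let $\Sigma_t=\{z:\nabla F(z)\perp V(t)\}$, and let $\pi_t(z)$ be the point where $z+V(t)$ meets $\Sigma_t$. By the implicit function theorem, $\pi_t(z)$ is $C^3$ in $(t,z)$, and $\pi_t(0)=0$. Put $X_t(z)=\partial_t\pi_t(z)$.

Let $z\in\Sigma_t$. The curve $\tau\mapsto\pi_\tau(z)\in\Sigma_\tau$ passes through $z$ at time $t$, and $\pi_\tau(z)-z\in V(\tau)$. Hence $X_t(z)\in V(t)$, and solutions of $\dot z=X_t(z)$ that start on $\Sigma_0$ satisfy
\begin{equation}\label{eq:transport}
z(t)\in\Sigma_t,\qquad \dot z(t)\in V(t).
\end{equation}
Consequently $F$ is constant along them. The \emph{return map} $G:z(0)\mapsto z(1)$ is a $C^2$ map of $\Sigma_0$ near $0$, and $F\circ G=F$.

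The first lemma says that gradient steps implement $G$. The second provides the loops we need. They are proved in Appendices~\ref{app:track} and~\ref{app:loops}.

\begin{lemma}[Tracking]\label{lem:track}
Let $\alpha>0$ and $\norm{z_0}$ be small enough, let $0<\eps\le1$, and let $n\ge1/(\alpha\eps)$. Suppose that for $0\le l<n$,
\[
z_{l+1}=z_l-\alpha\,\Pi(l/n)\nabla F(z_l)+u_l,\qquad\norm{u_l}\le\tfrac\eps n\bigl(\norm{z_0}+\norm{z_l}\bigr).
\]
Then $\norm{z_l}\le C\norm{z_0}$ for all $l\le n$, and $\norm{z_n-G(\pi_0(z_0))}\le C\eps\norm{z_0}$.
\end{lemma}

For $j>s$, let $B_j$ be the symmetric matrix that multiplies $e_1+e_j$ by $2$, multiplies $e_1-e_j$ by $\frac12$, and fixes the other basis vectors. It preserves $q$.

\begin{lemma}[Boost and reset loops]\label{lem:loops}
Let $s\ge2$ and $j>s$.
\begin{enumerate}
\item[(i)] There is a \emph{boost loop} with $G(\pi_0(z))=B_j\Pi^\perp z+O(\norm z^2)$ for all models with $\nabla^2F(0)=J$. The reversed loop gives $B_j^{-1}$ in place of $B_j$.
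\item[(ii)] Let $F_*$ be a model with $\nabla^2F_*(0)=J$ and $D^3F_*(0)[v,v,v]\ne0$ for $v=e_1+e_j$. There is a \emph{reset loop} with the following property. For every $\eta>0$ there is $\eta'>0$ such that, for all models with $\norm{F-F_*}_{C^4}\le\eta'$ and all $z\in\Sigma_0$ with $\norm z\le\eta'$,
\[
\bigl|G(z)_j-(1-z_1)z_j\bigr|\le\eta\norm z^2 .
\]
Moreover $G(z)=z+O(\norm z^2)$, and $G(z)_i=z_i$ for all $i>s$ with $i\ne j$.
\end{enumerate}
\end{lemma}

\subsection{Below the threshold}\label{sec:below}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: parameters.} Put $\theta=c\mu$. For a small $\delta>0$, let $\beta=(\theta-2\delta)/3>0$ and $\omega=\theta-3\beta$. Since $4\theta/3+\gamma<1$, we may choose $\delta$ so that
\begin{equation}\label{eq:exponents}
\omega\ge2\delta,\qquad4\beta+2\omega+\gamma+7\delta<1 .
\end{equation}
Let $\sigma>0$ be small in terms of $\delta$, $c$ and $H$. The constants in $O(\sigma)$ below depend only on $c$ and $H$.

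Start from a normal basis of scaled eigenvectors of $H$ in which $e_1$ belongs to $\mu$. Then $MJe_1=\mu e_1$. Let $\mathcal G$ be the identity component of the isometry group of $q$. Since $s\ge2$, it acts transitively on the lines on which $q$ vanishes. By genericity, for $v=e_1+e_j$ with $j>s$, the analytic function $O\mapsto D^3f(0)[Ov,Ov,Ov]$ is not identically zero on $\mathcal G$. We may therefore move the basis by an element of $\mathcal G$ close to the identity so that
\begin{equation}\label{eq:basis}
D^3f(0)[v,v,v]\neq0\ \text{ for all }v=e_1+e_j,\ j>s,\qquad\norm{2^{-cMJ}e_1-2^{-\theta}e_1}\le\sigma .
\end{equation}

\emph{Step 2: levels.} Fix $j>s$, and write $B=B_j$ and $v=(e_1+e_j)/\sqrt2$. The \emph{level $i$} coordinates and model are
\[
z=8^iB^{-i}x,\qquad F_i(z)=64^if(8^{-i}B^iz).
\]
In these coordinates, \eqref{eq:GD} becomes $z\mapsto z-B^{-i}P_kB^{-i}\nabla F_i(z)$. We have $\nabla^2F_i(0)=J$ and $D^4F_i=O(4^{-i})$, and
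\[
D^3F_i(z)=D^3f(8^{-i}B^iz)\bigl[2^{-i}B^i\,\cdot\,,\,2^{-i}B^i\,\cdot\,,\,2^{-i}B^i\,\cdot\,\bigr].
\]
Since $2^{-i}B^i\to vv^T$, the models $F_i$ converge in $C^4$ to
\[
F_*(z)=q(z)+\tfrac16D^3f(0)[v,v,v]\,(v^Tz)^3 .
\]
Take the boost loop and the reset loop of Lemma~\ref{lem:loops} for this $F_*$, and put $\eta=\sigma/40$.

\emph{Step 3: the schedule.} Epoch $\nu$ consists of the indices $2^\nu\le k<2^{\nu+1}$. In this epoch put
\[
m=\lfloor\beta\nu\rfloor,\quad N=\lceil2^{(\omega+2\delta)\nu}\rceil,\quad\eps=2^{-(\omega+3\delta)\nu},\quad\alpha=4^{-m}2^{-(\gamma+\delta)\nu},\quad n=\lceil1/(\alpha\eps)\rceil .
\]
To \emph{run a loop at level $i\le m$} means to take $n$ consecutive steps with
\[
P_k=\alpha B^i\,\Pi(l/n)\,B^i+\tfrac ckM,\qquad l=0,\dots,n-1 .
\]
The $j$-th \emph{excursion} runs the boost loop at levels $0,\dots,m-1$, then the reset loop $N$ times at level $m$, and then the reversed boost loop at levels $m,\dots,1$. The epoch ends with the excursions $j=s+1,\dots,d$. All its earlier steps are \emph{plain}, meaning $P_k=\frac ckM$.

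Below, $o(\cdot)$ refers to $\nu\to\infty$. By \eqref{eq:exponents},
\begin{equation}\label{eq:budget}
(N+2m)n=o(2^\nu),\qquad n\,4^m2^{-\nu}=o(\eps),\qquad(N+2m)\eps=o(1).
\end{equation}
By the first relation, the excursions fill a vanishing fraction of the epoch. Also $\norm{P_k}\le C2^{-(\gamma+\delta)\nu}$. We use this definition for all large $\nu$, and scalar steps of size $1/(2L)$ before that. In the original coordinates, the resulting schedule belongs to $\mathcal S(c,\gamma)$.

At level $i\le m$, the term $\frac ckM$ perturbs each step by at most $C4^m2^{-\nu}\norm z$. By the second relation in \eqref{eq:budget}, Lemma~\ref{lem:track} therefore applies to every run of a loop that starts at a small $z$.

\emph{Step 4: the trap.} In this step and the next, subscripts on $x$ denote coordinates. Let
\[
\mathcal C_\nu=\bigl\{x:\ 2^{-(\theta+\delta)\nu}\le x_1\le2^{-(\theta-\delta)\nu},\ \ |x_i|\le\sigma x_1\text{ for }i\ne1\bigr\}.
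\]
We claim that for large $\nu$, epoch $\nu$ maps $\mathcal C_\nu$ into $\mathcal C_{\nu+1}$.

Let $x\in\mathcal C_\nu$ and put $R=2^{-\theta}x_1$. Over the plain steps, $\sum c/k\to c\ln2$. These steps therefore send $x$ to $2^{-cMJ}x+o(R)$, which is $R(e_1+O(\sigma))$ by \eqref{eq:basis}. The number $\rho=8^mR$ lies between $C^{-1}2^{-(\omega+\delta)\nu}$ and $2^{-(\omega-\delta)\nu}$. Hence
\[
\rho\to0,\qquad N\rho\to\infty,\qquad\eps=o(\rho).
\]
In Step 5 we show that the $j$-th excursion, started at a point $R(e_1+O(\sigma))$, has three properties:
\begin{itemize}
\item it ends at a point $R(e_1+O(\sigma))$;
\item the coordinates $2,\dots,s$ and $j$ of this point are at most $\sigma R/4+o(R)$ in absolute value;
\item the coordinates $i>s$ with $i\ne j$ change by $o(R)$.
\end{itemize}
After all $d-s$ excursions, the first coordinate is then $R(1+O(\sigma))$ and all others are at most $\sigma R/3$ in absolute value. For small $\sigma$ this proves the claim.

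\emph{Step 5: one excursion.} Let $\bar x$ be the starting point. When the current level is $i$, write the current point as $B^iy$. By Lemmas~\ref{lem:track} and~\ref{lem:loops}(i), passing from level $i$ to a neighboring level replaces $y$ by
\[
\Pi^\perp y+O\bigl((8^i\norm y+\eps)\norm y\bigr).
\]
These relative errors add up to $O(\rho+m\eps)=o(1)$. So we reach level $m$ at $z=8^m\Pi^\perp\bar x+o(\rho)$. In the same way, the descent sends a point $z=O(\rho)$ of level $m$ to $8^{-m}\Pi^\perp z+o(R)$.

It remains to study the resets. Let $\zeta^l\in\Sigma_0$ be the image under $\pi_0$ of the level $m$ point after $l$ resets, so that $\zeta^0=\rho(e_1+O(\sigma))$. Suppose inductively that $\rho/2\le\zeta^{l'}_1$ and $\norm{\zeta^{l'}}\le2\rho$ for all $l'\le l$, where $l<N$. By Lemma~\ref{lem:track}, the point after each of these resets is within $o(\rho)$ of its projection, and
\[
\zeta^{l+1}=G(\zeta^l)+O(\eps\rho).
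\]
Since $m\to\infty$, Lemma~\ref{lem:loops}(ii) applies to $F_m$. Together with $\eps=o(\rho)$, it gives
\begin{equation}\label{eq:contract}
|\zeta^{l+1}_j|\le(1-\rho/2)\,|\zeta^l_j|+\sigma\rho^2/8 .
\end{equation}
Thus $|\zeta_j^{l+1}|\le\max(|\zeta^0_j|,\sigma\rho/4)$. The coordinates $i>s$ with $i\ne j$ have moved by $O(N\eps\rho)=o(\rho)$ in total. The coordinates $2,\dots,s$ are $O(\rho^2)$, because $\zeta^{l+1}\in\Sigma_0$. Finally,
\[
F_m(\zeta^{l+1})=F_m(\zeta^0)+O(N\eps\rho^2)=\tfrac12\rho^2(1+O(\sigma)).
\]
These facts force $|\zeta_1^{l+1}|=\rho(1+O(\sigma))$. The sign is positive, since $\zeta^{l+1}-\zeta^l=o(\rho)$. This closes the induction. As $N\rho\to\infty$, \eqref{eq:contract} yields $|\zeta^N_j|\le\sigma\rho/4+o(\rho)$, and the three properties follow.

\emph{Step 6: conclusion.} Fix a large $\nu_0$. A trajectory that lies in $\mathcal C_{\nu_0}$ at time $2^{\nu_0}$ lies in $\mathcal C_\nu$ at time $2^\nu$ for all $\nu\ge\nu_0$. During epoch $\nu$ its norm is $O(2^mR)=o(1)$, so it converges to $0$. The set $\mathcal C_{\nu_0}$ has nonempty interior and the earlier steps are diffeomorphisms of $\R^d$. Hence the stable set contains a nonempty open set.
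\end{proof}

\section{Applications}
\subsection{Stochastic Gradient Descent}
The schedule above is tuned to $f$. Further below the threshold the boosts can be omitted, and the trap becomes robust.

\begin{theorem}\label{thm:robust}
Let $x^*$ be a generic saddle of $f$, and let $0<c\mu<1/10$. There is a schedule in $\mathcal S(c,4/5)$ with the following property. Let $\tilde f-f$ be small enough in $C^4(\R^d)$, and let $\tilde x^*$ be the saddle of $\tilde f$ near $x^*$. Let $\xi_k$ be i.i.d.\ centered random vectors of finite variance, possibly zero. Then, almost surely, the iteration
\[
x_{k+1}=x_k-P_k\bigl(\nabla\tilde f(x_k)+\xi_k\bigr)
\]
converges to $\tilde x^*$ from a nonempty open set of initial points, which may depend on $\tilde f$ and on the noise. In particular, if $x_1$ has full support and is independent of the noise, then $x_k\to\tilde x^*$ with positive probability.
\end{theorem}

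This schedule satisfies the Robbins--Monro conditions $\sum\lambda_{\min}(P_k)=\infty$ and $\sum\norm{P_k}^2<\infty$. The noise may be uniform on a sphere, the standard example to which the nonconvergence theorem of \cite{Pem} applies for scalar step-sizes.

\begin{proof}
Repeat Section~\ref{sec:below} with $\gamma=4/5$, $\beta=0$ and $\omega=\theta$. Since $\theta<1/10$, we can choose $\delta$ so that both \eqref{eq:exponents} and $3\theta+8\delta<3/10$ hold. Now $m=0$, so an excursion consists only of resets. We take the reset loops for $F_*=f$, which is allowed by \eqref{eq:basis}.

Translate $\tilde f$ and subtract a constant, so that its saddle and saddle value are $0$. The result is $C^4$-close to $f$ on the unit ball, so Lemmas~\ref{lem:track} and~\ref{lem:loops}(ii) apply to it. In Steps 4 and 5, the Hessian $J$ is replaced by a nearby matrix $\tilde J$. If $\tilde J-J$ is small enough, the image of the plain steps changes by at most $\sigma R$. Likewise, the coordinates $2,\dots,s$ of $\zeta^l$ are at most $\sigma\rho/4$, and the quadratic part of the function changes by at most $\sigma\rho^2$ at $\zeta^l$. Both steps therefore remain valid, which proves the theorem when there is no noise.

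With noise, the series $\sum k^{3/10-\delta}P_k\xi_k$ has independent centered terms with summable variances, so it converges almost surely. Summation by parts then gives
\[
w_k:=\sum_{l\ge k}P_l\xi_l=o\bigl(k^{-3/10+\delta}\bigr).
\]
The points $\hat x_k=x_k-w_k$ satisfy $\hat x_{k+1}=\hat x_k-P_k\nabla\tilde f(\hat x_k+w_k)$. This is the noiseless iteration with gradient errors of size $O(\norm{w_k})$.

The plain steps of an epoch accumulate an error $o(2^{-(3/10-\delta)\nu})=o(R)$. In a loop, $n$ times the error of one step is
\[
o\bigl(\eps^{-1}2^{-(3/10-\delta)\nu}\bigr)=o(\eps R),
\]
because $3\theta+8\delta<3/10$. So these errors can be included in the terms $u_l$ of Lemma~\ref{lem:track}. Steps 4 to 6 then apply to $\hat x_k$ from some almost surely finite epoch onwards, and $x_k-\hat x_k\to0$. The last assertion follows from Fubini's theorem.
\end{proof}

\subsection{Block Coordinate Descent}
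The traps above turn the eigenspaces of $P_k$. We now keep them fixed. Partition the original coordinates into $b$ blocks with coordinate projectors $\Pi_1,\dots,\Pi_b$, and let
\begin{equation}\label{eq:bcd}
P_k=\sum_{i=1}^b\alpha_{k,i}\Pi_i,\qquad0\le\alpha_{k,i}<1/L .
\end{equation}
Zero step-sizes are allowed. So \eqref{eq:bcd} includes every predetermined order of the blocks, as well as step-sizes that vanish at unrelated rates. A nondegenerate saddle is \emph{block-nondegenerate} if, for every nonempty set of blocks, the corresponding principal submatrix of $H$ is invertible.

\begin{theorem}\label{thm:bcd}
Let $f$ be $C^2$. For every schedule of the form \eqref{eq:bcd}, the set of initial points that converge to a block-nondegenerate saddle has measure zero.
\end{theorem}

\begin{remark}
The invertibility assumption holds at all critical points of $f(x)+\frac t2\norm x^2-v^Tx$ for almost every $(v,t)$. Indeed, the pairs $(x,t)$ for which a principal minor of $\nabla^2f(x)+tI$ vanishes form a null set. Its image under the $C^1$ map $(x,t)\mapsto(\nabla f(x)+tx,\,t)$ is null as well.
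\end{remark}

Here $q$ need not decrease at every step along a difference of trajectories. We show that it decreases over every stretch in which the difference moves appreciably. An \emph{$\eps$-path} is a finite sequence $z_{l+1}=z_l-P_l(Hz_l+e_l)$, with arbitrary matrices $P_l$ of the form \eqref{eq:bcd} and $\norm{e_l}\le\eps$. The next lemma is proved in Appendix~\ref{app:paths}.

\begin{lemma}\label{lem:paths}
At a block-nondegenerate saddle there is $\eps_0>0$ with the following property. If an $\eps_0$-path has $\norm{z_0}=1$, and $n$ is the first index with $\norm{z_n-z_0}\ge\frac12$, then $q(z_n)<q(z_0)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bcd}]
Nondegenerate saddles are isolated, hence countable, so it suffices to treat one. Take a ball around it on which $\norm{\nabla^2f-H}\le\eps_0/2$. Let $A_K$ be the set of values $x_K$ of the trajectories that stay in this ball from time $K$ on and converge to the saddle. Let $\Delta_k$ be the difference of two of them, and suppose that $q(\Delta_K)<0$.

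Starting at $K$, cut the sequence $\Delta_k$ each time it has moved by at least half of its norm at the previous cut. After division by that norm, each piece is an $\eps_0$-path. By Lemma~\ref{lem:paths}, $q\le q(\Delta_K)<0$ at all cuts, so the norms at the cuts are bounded below. At any other time, the norm is at least half of the norm at the previous cut. This contradicts $\Delta_k\to0$.

Hence $q(\Delta_K)\ge0$, and $A_K$ is null by Lemma~\ref{lem:null}. Taking preimages and the union over $K$ completes the proof.
\end{proof}

\section{Conclusion}
Saddle avoidance for vanishing step-sizes of order $\Omega(1/k)$ does not extend from scalars to matrices. At a generic saddle, all schedules in $\mathcal S(c,\gamma)$ avoid the saddle when $4c\mu>3(1-\gamma)$, and some schedule is trapped when $4c\mu<3(1-\gamma)$. With fixed coordinate blocks and a block-nondegenerate saddle, there is no such threshold.

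We do not settle the case of equality, or whether the threshold is sharp when the Hessian has exactly one positive eigenvalue. We also do not know the largest $c$ for which a trap can survive noise.

\appendix
\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
Put $r=\norm{z_0}$, $t_l=l/n$, $\zeta_l=\pi_{t_l}(z_l)$ and $h_l=z_l-\zeta_l\in V(t_l)$. We have $\Pi(t_l)\nabla F(\zeta_l)=0$, and $F$ is uniformly strongly convex along $V(t_l)$ near $0$. So for small $\alpha$ and some $c_0>0$,
\[
z_l-\alpha\Pi(t_l)\nabla F(z_l)=\zeta_l+h_l',\qquad h_l'\in V(t_l),\qquad\norm{h_l'}\le(1-c_0\alpha)\norm{h_l}.
\]
In particular $\pi_{t_l}(\zeta_l+h_l')=\zeta_l$. Since $\pi$ is $C^3$ and $\pi_t(0)=0$, both $X_t(z)$ and $\partial_t^2\pi_t(z)$ are $O(\norm z)$. Taylor expansion in $t$ gives
\begin{align*}
\zeta_{l+1}&=\zeta_l+\tfrac1nX_{t_l}(\zeta_l)+O\bigl(\tfrac1n\norm{h_l}+\tfrac1{n^2}\norm{\zeta_l}+\norm{u_l}\bigr),\\
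h_{l+1}&=h_l'+u_l-(\zeta_{l+1}-\zeta_l).
\end{align*}
Thus $r+\norm{\zeta_l}+\norm{h_l}$ grows by a factor at most $1+C/n$ per step. This proves $\norm{z_l}\le Cr$, and for small $r$ it keeps the iterates in the neighborhood where the estimates hold.

It follows that $\norm{h_{l+1}}\le(1-c_0\alpha)\norm{h_l}+Cr/n$, so
\[
\norm{h_l}\le Cr\Bigl((1-c_0\alpha)^l+\frac1{\alpha n}\Bigr).
\]
Hence both $\norm{h_n}$ and $\frac1n\sum_l\norm{h_l}$ are at most $C\eps r$. The points $\zeta_l$ therefore follow the Euler scheme for $\dot z=X_t(z)$ with total local error at most $C\eps r$. The exact solution follows it with total local error $O(r/n)$, and $1/n\le\eps$. The discrete Gronwall inequality gives $\norm{\zeta_n-G(\zeta_0)}\le C\eps r$. \qed

\section{Proof of Lemma~\ref{lem:loops}}\label{app:loops}
\paragraph*{Frames.}
Write $\langle x,y\rangle=x^TJy$, $E=\spn(e_1,e_2,e_j)$ and $U=\spn(e_3,\dots,e_s)$. A \emph{frame} is a basis $(p,v_+,v_-)$ of $E$ with $\langle p,p\rangle=\langle v_+,v_-\rangle=1$ and all other products zero. The \emph{base frame} has $p=e_2$ and $v_\pm=(e_1\pm e_j)/\sqrt2$.

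A \emph{$(+)$-move} of length $\tau\in\R$ is the path of frames
\[
\bigl(p+tv_+,\ v_+,\ v_--tp-\tfrac{t^2}2v_+\bigr),\qquad t\text{ from }0\text{ to }\tau .
\]
A $(-)$-move exchanges the roles of $v_+$ and $v_-$. A \emph{polygon} is a finite concatenation of moves. We parametrize it smoothly by $[0,1]$, pausing at the corners. Along a polygon there are scalar functions $\varphi_\pm$ with
\[
\dot p=\varphi_+v_++\varphi_-v_-,\qquad\dot v_\pm=-\varphi_\mp\,p .
\]
A polygon that begins and ends with $p=e_2$ defines the loop $V(t)=U\oplus\R p(t)$.

The two kinds of moves are the two opposite unipotent subgroups of $SO_0(2,1)\cong PSL_2(\R)$, and these generate the group. So for every $\lambda>0$, any frame is joined by a polygon to its \emph{rescaling} $(p,\lambda v_+,\lambda^{-1}v_-)$.

\paragraph*{Transport in a frame.}
Let $\nabla^2F(0)=J$ and $T=D^3F(0)$. Write a solution of \eqref{eq:transport} as
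\[
z=y+hp+u,\qquad y=a_+v_++a_-v_-+z',
\]
where $u\in U$ and $z'\in\spn(e_i:i>s,\ i\ne j)$. The condition $z\in\Sigma_t$ gives $u=O(\norm y^2)$ and $h=-\frac12T[y,y,p]+O(\norm y^3)$. The condition $\dot z\in V(t)$ says that $z'$ is constant and $\dot a_\pm=-h\varphi_\pm$. Up to third-order terms, $a_\pm$ therefore changes by
\begin{equation}\label{eq:Q}
Q_\pm=\frac12\int_0^1\varphi_\pm\,T[y,y,p]\,dt,
\end{equation}
where $a_+,a_-,z'$ are held at their initial values inside the integral. The quadratic forms $Q_\pm$ add under concatenation of polygons and change sign under reversal.

To first order, the coordinates $a_\pm$ are constant. Hence a polygon from the base frame to its rescaling by $2$ proves (i).

For (ii) take $F=F_*$, and consider a polygon that returns to its initial frame. Comparing cubic terms in the conservation of $F$ gives $a_-Q_++a_+Q_-=0$. So there is a linear form $\ell(a_+,a_-,z')$ with
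\[
Q_+=a_+\ell,\qquad Q_-=-a_-\ell .
\]

\paragraph*{The hexagon.}
Given a frame, put $w_1=v_+/\sqrt2$, $w_2=-v_-/\sqrt2$ and $w_3=w_1+w_2-p$. A $(+)$-move and then a $(-)$-move, both of length $-\sqrt2$, act as
\begin{align*}
(w_1+w_2-w_3,\ \sqrt2w_1,\ -\sqrt2w_2)&\to(-w_1+w_2-w_3,\ \sqrt2w_1,\ -\sqrt2w_3)\\
&\to(w_2+w_3-w_1,\ \sqrt2w_2,\ -\sqrt2w_3).
\end{align*}
This shifts the indices cyclically, so three repetitions form a closed hexagon.

Along each move $p$ is affine in the parameter of the move, and its midpoints on these two moves are $w_2-w_3$ and $w_2-w_1$. By \eqref{eq:Q}, the coefficient of $a_+^2$ in $Q_+$ is
\[
A=-\sqrt2\sum_{i\bmod3}T[w_i,w_i,w_{i+1}-w_{i+2}],
\]
and the coefficient of $a_-^2$ in $Q_-$ is $-A$. Hence the hexagon has
\begin{equation}\label{eq:hex}
\ell=A(a_++a_-)+\ell'(z')
\end{equation}
for some linear form $\ell'$.

We can arrange that $A\ne0$. The base frame has $T[v_+,v_+,v_+]\ne0$, so after a suitable $(+)$-move we have $T[v_+,v_+,p]\ne0$. Rescaling this frame by $\lambda$ replaces $w_1,w_2,w_3$ by $\lambda w_1$, $\lambda^{-1}w_2$ and $\lambda w_1+\lambda^{-1}w_2-p$. The terms of order $\lambda^3$ in $A$ cancel, and
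\[
A=\sqrt2\,\lambda^2\,T[w_1,w_1,p]+O(\lambda).
\]
This is nonzero for large $\lambda$. Go from the base frame to such a frame, traverse its hexagon, and return the same way. The resulting closed polygon $\mathcal H$ satisfies \eqref{eq:hex} with $A\ne0$.

\paragraph*{The reset loop.}
For $\lambda>0$, let $\mathcal B_\lambda$ be a polygon from the base frame to its rescaling by $\lambda$. Let $\mathcal H_\lambda$ consist of $\mathcal B_\lambda$, then $\mathcal H$ with all its frames rescaled by $\lambda$, and then $\mathcal B_\lambda$ reversed. Rescaling leaves the path $p(t)$ unchanged and only changes the coordinates $a_\pm$. So $\mathcal H_\lambda$ has
\[
\ell=A(\lambda a_++\lambda^{-1}a_-)+\ell'(z').
\]
The reset loop is $\mathcal H_\lambda$ followed by the reverse of $\mathcal H_{1/\lambda}$. It has $\ell=A(\lambda-\lambda^{-1})(a_+-a_-)$. Choose $\lambda>0$ with $A(\lambda-\lambda^{-1})=-1/\sqrt2$. In the base frame, $z_1=(a_++a_-)/\sqrt2$ and $z_j=(a_+-a_-)/\sqrt2$. Thus $\ell=-z_j$, and for $F=F_*$,
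\begin{equation}\label{eq:jet}
G(z)_j=z_j+\tfrac1{\sqrt2}(Q_+-Q_-)+O(\norm z^3)=z_j-z_1z_j+O(\norm z^3).
\end{equation}

\paragraph*{Nearby models.}
Let $F$ be $C^4$-close to $F_*$, with Hessian $\tilde J$ at $0$. Transport moves points only along $U\oplus E$, so it fixes the coordinates $i>s$ with $i\ne j$.

The derivative of a return map at $0$ is the return map of the quadratic form of $\tilde J$. It fixes the $\tilde J$-orthogonal complement of $U\oplus E$ pointwise. It also acts isometrically on the plane in $U\oplus E$ that is $\tilde J$-orthogonal to $V(0)$, which has signature $(1,1)$. For each of the three loops defined by $\mathcal H$, $\mathcal B_\lambda$ and $\mathcal B_{1/\lambda}$, this isometry lies in $SO_0(1,1)$. This is true for $\tilde J=J$, and hence for nearby $\tilde J$ by continuity.

The group $SO_0(1,1)$ is abelian, and the reset loop traverses each of the three loops once in each direction. Therefore $DG(0)$ is exactly the identity for all nearby models.

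Use $z_1,z_{s+1},\dots,z_d$ as coordinates on $\Sigma_0$. In these coordinates, $G$ depends continuously in $C^2$ on $F\in C^4$. So if $F$ is close enough to $F_*$ and $z$ is small enough, $D^2G(z)$ is as close as we wish to its value for $F_*$ at $0$. Taylor's formula and \eqref{eq:jet} give (ii). \qed

\section{Proof of Lemma~\ref{lem:paths}}\label{app:paths}
The proof is an induction on the number of blocks in which the gradient vanishes. Inductions of a similar kind are used for unrestricted products of projections \cite{Mes}.

Write $z\rightsquigarrow z'$ if $z=z'$ or $q(z')<q(z)$. This relation is transitive. Call a compact set \emph{dissipative} if $z\rightsquigarrow z'$ holds whenever $z$ and $z'$ are the limits of the first and last points of a sequence of $\eps_\nu$-paths in the set, with $\eps_\nu\to0$. We prove that every compact set is dissipative. For small $\eps_0$, the paths in the lemma stay in the ball of radius $4$, so the lemma then follows by compactness.

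\paragraph*{Single steps.}
A step $h=-P(Hz+e)$ satisfies $h^T(Hz+e)\le-L\norm h^2$. Hence
\[
q(z+h)-q(z)\le-\tfrac L2\norm h^2+\eps\norm h .
\]
So limits of single steps, as $\eps\to0$, satisfy the relation $\rightsquigarrow$.

\paragraph*{Gluing.}
Suppose that every point of a compact set $K$ is the center of a dissipative closed ball. We show that $K$ is dissipative. Choose finitely many such balls and $\rho>0$ so that each ball of radius $\rho$ centered in $K$ lies in one of them. Cut a path in $K$ each time it reaches distance at least $\rho$ from the previous cut.

There is $c_1>0$ such that, for small $\eps$, every complete piece lowers $q$ by at least $c_1$. Otherwise, take limits $z,z',z''$ of the first, penultimate and last points of a sequence of offending pieces, so that $q(z'')\ge q(z)$. Then $z\rightsquigarrow z'\rightsquigarrow z''$ and $z\ne z''$, which is a contradiction.

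The final incomplete piece of a path lies in one of the dissipative balls. Passing to a subsequence along which the last cut converges, we conclude that $K$ is dissipative.

\paragraph*{Induction.}
Let $S(z)=\{i:\Pi_iHz=0\}$. We show by induction on $|S(\bar z)|$ that $\bar z$ is the center of a dissipative ball. Put $S=S(\bar z)$, let $V_S$ be the sum of the blocks in $S$, and let
\[
Z=\{z:\Pi_iHz=0\text{ for all }i\in S\}.
\]
By block-nondegeneracy, $\R^d=V_S\oplus Z$. Let $\pi$ be the projection onto $Z$ along $V_S$. The function $q\circ\pi$ has gradient $H\pi z$, whose blocks in $S$ vanish.

Take a closed ball $K$ around $\bar z$ so small that, for $z\in K$ and $i\notin S$, both $\Pi_iHz$ and $\Pi_iH\pi z$ are within $\frac18\norm{\Pi_iH\bar z}$ of the nonzero vector $\Pi_iH\bar z$. Consider a step in $K$ with midpoint $\hat z$. For small $\eps$ and some $c_2>0$,
\begin{equation}\label{eq:schur}
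q(\pi z_{l+1})-q(\pi z_l)=-\sum_{i\notin S}\alpha_{l,i}\,(H\pi\hat z)^T\Pi_i(Hz_l+e_l)\le-c_2\norm{\pi z_{l+1}-\pi z_l}.
\end{equation}
If $S$ is empty, then $\pi$ is the identity and $K$ is dissipative. In general, points of $K\setminus Z$ have $S(z)\subsetneq S$. By induction and gluing, all compact subsets of $K\setminus Z$ are dissipative.

Now consider $\eps_\nu$-paths in $K$, with $\eps_\nu\to0$, whose endpoints converge to $z$ and $z'$. If a subsequence stays at a positive distance from $Z$, then $z\rightsquigarrow z'$. Otherwise, for each integer $r\ge1$, take the first and the last point of each path within distance $1/r$ of $Z$. Along a diagonal subsequence, these points converge to limits $u_r$ and $v_r$.

Apart from one step each, the parts of a path before the first point and after the last point lie in a fixed compact subset of $K\setminus Z$. Therefore
\[
z\rightsquigarrow u_1\rightsquigarrow u_2\rightsquigarrow\cdots,\qquad\cdots\rightsquigarrow v_2\rightsquigarrow v_1\rightsquigarrow z' .
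\]
Let $(u,v)\in Z\times Z$ be a limit point of $(u_r,v_r)$. The two chains give $z\rightsquigarrow u$ and $v\rightsquigarrow z'$. Summing \eqref{eq:schur} between the first and last points and passing to the limit gives $q(v)\le q(u)-c_2\norm{v-u}$, so $u\rightsquigarrow v$. Hence $z\rightsquigarrow z'$, and $K$ is dissipative. This completes the induction, and gluing shows that every compact set is dissipative. \qed

\end{document}
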